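\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Sl}{\mathcal{S}_l}
\newcommand{\Ga}{\mathcal{G}_{\alpha}}
\newcommand{\Fa}{\mathcal{F}_{\alpha}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{\bf A sharp threshold for the global optimality\\ of pragmatic reasoning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}\small
\textbf{Abstract.} Does recursive pragmatic reasoning find the best way to communicate? Zaslavsky, Hu and Levy (2020) showed that Rational Speech Act (RSA) recursion never decreases a tradeoff between utility and effort. This leaves open how good the outcome is when the rationality parameter $\alpha$ exceeds $1$ and the problem is no longer concave. Here we answer this question with matching upper and lower bounds. First, we bound the gap to the global optimum for every game, every $\alpha>0$ and every recursion depth, with the best possible coefficient. Second, for games with $K$ equiprobable meanings, $K$ cost-free utterances and nonzero lexical values in $[\delta,1]$, we prove that RSA converges to an exact global optimum if $0<\alpha-1\le 1/(16K^2\log(e/\delta))$ and the lexicon has a unique best one-to-one code. This range is optimal up to an absolute constant, also for binary lexica. The Rate--Distortion variant of RSA has no such range. Thus guaranteed global optimality of RSA extends past $\alpha=1$, and for fixed $\delta$ it ends at $1+\Theta(K^{-2})$.
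\end{quote}

\section{Introduction}

Listeners understand more than words literally say, because they consider what else the speaker could have said. The Rational Speech Act (RSA) framework (Frank \& Goodman, 2012; Goodman \& Frank, 2016) models this by a sequence of speakers and listeners, each responding to the previous one. Zaslavsky, Hu and Levy (2020; henceforth ZHL) proved that this sequence is an alternating maximization of a single objective $\Ga$. Hence $\Ga$ never decreases, and fixed points of the recursion are stationary points. They also showed that in a basic setup, the global maximizers for $\alpha>1$ are one-to-one codes. However, as they point out, a fixed point need not be a global maximizer. Their theorem does not say whether the recursion gets to an optimum, or by how much it can miss.

For $\alpha\le1$, an answer can be read off from work in other fields. RSA has the same update rule as proportional response in a Fisher market with CES exponent $\alpha$, which approaches the optimum when $\alpha\le1$ (Zhang, 2011; Birnbaum, Devanur \& Xiao, 2011; Cheung, Cole \& Tao, 2018). At $\alpha=1$ it is a form of Sinkhorn scaling (Sinkhorn \& Knopp, 1967; Wang et al., 2020). For $\alpha>1$, the closest work is on annealed Sinkhorn iterations (Sharify, Gaubert \& Grigori, 2011; Chizat, 2024; Lipinski \& Buze, 2026). In the basic setup with a positive lexicon, RSA is the potential-preserving iteration of Lipinski and Buze with uniform marginals and inverse temperatures $\beta_t=\alpha^t$. Their convergence theorems require $\sum_t1/\beta_t=\infty$, and for every summable schedule they construct marginals on which convergence fails. These theorems therefore cover no value $\alpha>1$.

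In this work we strengthen ZHL's local guarantee to a global one. Our contributions are:
(1) We bound the gap to the global optimum for all games, all $\alpha>0$ and all depths, with an optimal coefficient.
(2) As our main result, we prove that in the basic setup RSA converges to an exact global optimum throughout an explicit interval above $\alpha=1$.
(3) We show that the length of this interval is optimal up to an absolute constant, we determine the worst-case loss for fixed $\alpha>1$ and binary lexica to leading order, and we show that ZHL's Rate--Distortion variant, RD-RSA, has no such interval.

\subsection*{The RSA recursion and its objective}

A game consists of finite sets $\M$ of meanings and $\U$ of utterances, a positive prior $P(m)$, a finite cost $C(m,u)\ge0$, and a lexicon $l(m,u)\in[0,1]$ with no zero row or column. The lexicon is \emph{$\delta$-graded}, for $0<\delta\le1$, if its nonzero values lie in $[\delta,1]$. Binary lexica are the case $\delta=1$. Put $V_L(m,u)=\log L(m|u)-C(m,u)$, with natural logarithms throughout. Starting from $L_0(m|u)\propto l(m,u)P(m)$, the recursion is
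\begin{equation}
S_t(u|m)\propto e^{\alpha V_{L_{t-1}}(m,u)},\qquad L_t(m|u)\propto S_t(u|m)P(m).
\end{equation}
The objective is $\Ga[S,L]=H_S(U|M)+\alpha\E_S[V_L]$, where $\E_S$ averages over $P(m)S(u|m)$. Proposition~1 of ZHL gives
\begin{equation}\label{eq:mono}
\Ga[S_t,L_{t-1}]\le\Ga[S_t,L_t]\le\Ga[S_{t+1},L_t]\qquad(t\ge1).
\end{equation}
Let $\Sl$ be the set of speakers that vanish wherever $l$ does. For a speaker $S$, the best listener is the Bayesian one, $L_S$, and we abbreviate $\Ga[S]=\Ga[S,L_S]$. We wish to compare
\[
\Ga^*=\max_{S\in\Sl}\Ga[S]\qquad\text{and}\qquad \Ga^\infty=\lim_{t\to\infty}\Ga[S_t].
\]

\section{Bounding the gap to the global optimum}

Our first result measures RSA against an arbitrary competitor $S\in\Sl$. Let $D_0(S)=\E_S[\log(L_S/L_0)]$ be the divergence of the competitor's listener from the literal listener. Then in every game,
\begin{equation}\label{eq:global}
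\Ga[S]-\Ga[S_t]\le c_t(\alpha)\,D_0(S),\qquad c_t(\alpha)=\frac1{\alpha^{-1}+\dots+\alpha^{-t}}\,,
\end{equation}
and the coefficient cannot be lowered for any $\alpha$ or $t$. This is Proposition~\ref{p:global} of the Supplementary Material (SM), which contains all formal statements and proofs.

For $\alpha\le1$ we have $c_t(\alpha)\to0$, so $\Ga^\infty=\Ga^*$. This case, including the coefficient, is essentially Theorem~3.3 of Cheung et al.\ (2018). Our proof is the same mirror-descent telescoping, which Lipinski and Buze (2026) also use to bound marginal errors under annealing. The point here is that it controls $\Ga$ without concavity. For $\alpha>1$ and any maximizer $S^*$, it gives
\begin{equation}\label{eq:limit}
\Ga^*-\Ga^\infty\le(\alpha-1)\,D_0(S^*).
\end{equation}
With a uniform prior and a $\delta$-graded lexicon, the right side is at most $(\alpha-1)\log(|\M|/\delta)$, whatever the costs and the number of utterances.

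\section{Reaching the global optimum above $\alpha=1$}

We now turn to the \emph{basic setup} of ZHL: $|\M|=|\U|=K\ge2$, the prior is uniform, and $C=0$. The lexicon may have zeros. Writing $S(u)$ for the marginal distribution of utterances, we have
\begin{equation}\label{eq:basic}
\Ga[S]=-D[S(u)\,\|\,\mathrm{uniform}]-(\alpha-1)H_S(M|U).
\end{equation}
For $\alpha>1$ this is at most $0$, with equality exactly when $S$ is a bijection from meanings to utterances. The \emph{weight} of a bijection $\phi$ is $\prod_m l(m,\phi(m))$. The lexicon \emph{admits} $\phi$ if this weight is positive, and $\phi$ is \emph{best} if the weight is positive and maximal.

Our main result (SM, Proposition~\ref{p:main}) is that if a $\delta$-graded lexicon has a unique best bijection $\phi$, and
\begin{equation}\label{eq:window}
0<\alpha-1\le\frac{1}{16K^2\log(e/\delta)}\,,
\end{equation}
then the speaker and the listener converge to $\phi$, eventually at a doubly exponential rate. In particular, both $\Ga$ and the expected utility converge to their global maxima.

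First, this identifies which optimum is selected. All admitted bijections maximize $\Ga$, and RSA picks the one that fits the literal meanings best. In other words, the recursion solves an assignment problem exactly. Second, the range \eqref{eq:window} does not depend on the margin by which $\phi$ beats the other bijections. Some assumption about ties is needed, since the recursion never moves from a constant lexicon. Uniqueness holds for almost all lexical values on any support that admits a bijection.

The proof balances two forces. Raising the listener to the power $\alpha$ amplifies a mistaken preference, at a rate proportional to $\alpha-1$. Normalization penalizes overused utterances. Because the numbers of meanings and utterances are integers, a group of utterances that has captured an extra meaning is overused by about one full unit, so the penalty cannot fade away. This integrality idea goes back to the matching test of Linial, Samorodnitsky and Wigderson (2000). Combining it with \eqref{eq:limit} would cost an extra factor of $\log K$. To get the right order, we track a different quantity: the distance from the dual solutions of the assignment problem to a fixed permutohedron.

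\section{Limits of RSA and RD-RSA}

\subsection*{Sharpness of the threshold}

The range \eqref{eq:window} has the correct order in both $K$ and $\delta$ (SM, Proposition~\ref{p:sharp}). There is an absolute constant $\kappa$ such that if $K\ge\kappa$ and $\alpha-1\ge\kappa/(K^2\log(e/\delta))$, then RSA misses the optimum on some $\delta$-graded lexicon that admits exactly one bijection. The binary example consists of two entailment scales, like \emph{all, most, some}, joined by one shared meaning.

Zeros in the lexicon are not the cause of failure. For every $\delta<1$, $K\ge3$ and $\alpha-1\ge12/(K-2)^2$, RSA misses the optimum on an open set of lexica with all values in $(\delta,1)$. This is the setting of ZHL's Proposition~3. In that setting, the global optimum changes at $\alpha=1$, but the dynamics has a second threshold at $1+\Theta(K^{-2})$, for fixed $\delta$, beyond which it may settle elsewhere.

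\subsection*{The size of the loss}

For binary lexica, \eqref{eq:limit} bounds the loss by $(\alpha-1)\log K$. The constant lexicon attains this bound, but only through exact symmetry. We show that for each fixed $\alpha>1$ there are binary lexica with loss $(\alpha-1)\log K-O(\log\log K)$, and that this loss persists under all small perturbations of the lexicon (SM, Proposition~\ref{p:loss}). Breaking ties by a small amount of noise therefore does not improve the leading term.

\subsection*{Is the preference for entropy useful?}

RD-RSA minimizes $\Fa[S]=H_S(U)-\Ga[S]$. It thus drops RSA's reward for utterance entropy, which ZHL describe as a bias toward random production. We show that RD-RSA obeys an analogue of \eqref{eq:global}, and so approaches its optimal value when $\alpha\le1$. However, it has no analogue of \eqref{eq:window}. Consider the lexicon
\begin{equation}\label{eq:faces}
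\begin{array}{c|ccc}
 & \text{mustache}&\text{glasses}&\text{hat}\\\hline
m_1&1&0&0\\
m_2&1&1/8&0\\
m_3&0&1&1
\end{array}
\end{equation}
which is the example that ZHL adapt from Vogel et al.\ (2014), with one value lowered. For \emph{every} $\alpha>1$, RD-RSA started from a uniform utterance marginal ends up using \emph{mustache} for both $m_1$ and $m_2$ (SM, Proposition~\ref{p:rd}). By \eqref{eq:window}, RSA resolves all three meanings when $1<\alpha\le1.002$.

\section{Discussion}

ZHL identified the objective that RSA recursion climbs. We have determined how far it is guaranteed to climb. In every game it ends within $(\alpha-1)D_0(S^*)$ of the optimum for $\alpha>1$. In the basic setup it reaches the optimum exactly, up to a threshold whose order we have found. The comparison with RD-RSA shows that the reward for utterance entropy has a computational role: it can keep meanings from being pooled.

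Several questions remain. The constants in the upper and lower bounds on the threshold do not match. The threshold is a worst case over lexica, and typical lexica may tolerate much larger $\alpha$. The exact convergence result uses the uniform prior and the absence of costs. Finally, it concerns deep recursion, so for the shallow depths usually fitted to human data, the relevant statement is \eqref{eq:global}.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Birnbaum, B., Devanur, N. R., \& Xiao, L. (2011). Distributed algorithms via gradient descent for Fisher markets. \emph{ACM Conference on Electronic Commerce}.

Cheung, Y. K., Cole, R., \& Tao, Y. (2018). Dynamics of distributed updating in Fisher markets. arXiv:1806.04746.

Chizat, L. (2024). Annealed Sinkhorn for optimal transport: convergence, regularization path and debiasing. arXiv:2408.11620.

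Frank, M. C., \& Goodman, N. D. (2012). Predicting pragmatic reasoning in language games. \emph{Science, 336}.

Goodman, N. D., \& Frank, M. C. (2016). Pragmatic language interpretation as probabilistic inference. \emph{Trends in Cognitive Sciences, 20}.

Linial, N., Samorodnitsky, A., \& Wigderson, A. (2000). A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents. \emph{Combinatorica, 20}.

Lipinski, D., \& Buze, M. (2026). Convergence of potential-preserving annealed Sinkhorn algorithm. arXiv:2611.30984.

Sharify, M., Gaubert, S., \& Grigori, L. (2011). Solution of the optimal assignment problem by diagonal scaling algorithms. arXiv:1104.3830.

Sinkhorn, R., \& Knopp, P. (1967). Concerning nonnegative matrices and doubly stochastic matrices. \emph{Pacific Journal of Mathematics, 21}.

Vogel, A., G\'omez Emilsson, A., Frank, M. C., Jurafsky, D., \& Potts, C. (2014). Learning to reason pragmatically with cognitive limitations. \emph{Annual Meeting of the Cognitive Science Society}.

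Wang, P., Wang, J., Paranamana, P., \& Shafto, P. (2020). A mathematical theory of cooperative communication. \emph{NeurIPS}. arXiv:1910.02822.

Zaslavsky, N., Hu, J., \& Levy, R. P. (2020). A Rate--Distortion view of human pragmatic reasoning. arXiv:2005.06641.

Zhang, L. (2011). Proportional response dynamics in the Fisher market. \emph{Theoretical Computer Science, 412}.

\endgroup

\newpage
\setcounter{section}{0}
\begin{center}{\LARGE Supplementary Material}\end{center}

\section{Bounding the gap to the global optimum}

For $\alpha>0$, all $S_t$ and $L_t$ have the same support as $l$. We use the convention $0\log0=0$, and we write $Z_t(m)=\sum_u e^{\alpha V_{L_{t-1}}(m,u)}$ for the speaker's normalizer.

\begin{Proposition}[Global guarantee]\label{p:global}
In every game, \eqref{eq:global} holds for all $\alpha>0$, $t\ge1$ and $S\in\Sl$. For each $\alpha$ and $t$, it fails in some game if $c_t(\alpha)$ is replaced by a smaller number.
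\end{Proposition}

\begin{proof}
On the support of $l$ we have $\log S_s=\alpha V_{L_{s-1}}-\log Z_s$. Averaging under $S_s$ and under $S$ gives
\begin{align}
\Ga[S_s,L_{s-1}]&=\textstyle\sum_mP(m)\log Z_s(m),\label{eq:Z}\\
\E_S\Big[\log\frac{S(u|m)}{S_s(u|m)}\Big]&=\Ga[S_s,L_{s-1}]-\Ga[S,L_{s-1}].\label{eq:three}
\end{align}
Let $d_s=\E_S[\log(L_S/L_s)]\ge0$, so that $\Ga[S,L_{s-1}]=\Ga[S]-\alpha d_{s-1}$. By the chain rule, the left side of \eqref{eq:three} is $d_s+D[S(u)\|S_s(u)]\ge d_s$. Using \eqref{eq:mono}, for $1\le s\le t$,
\[
\Ga[S]-\Ga[S_t]\le\Ga[S]-\Ga[S_s,L_{s-1}]\le\alpha d_{s-1}-d_s .
\]
Multiply by $\alpha^{-s}$ and sum. The right side telescopes to $d_0-\alpha^{-t}d_t\le D_0(S)$, which proves \eqref{eq:global}.

For sharpness, fix $\eta\in(0,1)$ and take two equiprobable meanings and two utterances. Diagonal pairs have $l=e^{-R}$ and cost $0$. Off-diagonal pairs have $l=1$ and cost $C=(1-\eta)c_t(\alpha)R/\alpha$. By symmetry, the log-odds $z_s$ of the diagonal in $L_s$, and in $S_s$ for $s\ge1$, satisfy $z_0=-R$ and $z_s=\alpha(z_{s-1}+C)$. Hence $z_t=-\eta\alpha^tR$, and $\Ga[S_t]=-\alpha C+o(1)$ as $R\to\infty$. The diagonal speaker $S$ has $\Ga[S]=0$ and $D_0(S)=R+o(1)$. So the ratio of the gap to $D_0(S)$ tends to $(1-\eta)c_t(\alpha)$.
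\end{proof}

\section{Reaching the global optimum above $\alpha=1$}

From here through Proposition~\ref{p:loss} we work in the basic setup, with
\[
\eps=\alpha-1>0,\qquad \lambda=\log(1/\delta),\qquad\Lambda=1+\lambda=\log(e/\delta).
\]
We often use $\sum_{t\ge1}\alpha^{-t}=1/\eps$. An unmarked norm is Euclidean.

\begin{Proposition}[Exact global optimality]\label{p:main}
Let $l$ be $\delta$-graded with a unique best bijection $\phi$, and let $0<\eps\le1/(16K^2\Lambda)$. Then $S_t(u|m)$ and $L_t(m|u)$ converge to $\one[u=\phi(m)]$, with error $O(e^{-c\alpha^t})$ for some $c=c(l,\alpha)>0$. In particular, $\Ga^\infty=\Ga^*=0$.
\end{Proposition}

The proof uses two lemmas. The first holds for all $\eps>0$ and will also serve for the lower bounds.

\subsection{Surviving pairs}

We view $l$, $S_t$ and $L_t$ as matrices with rows indexed by meanings. Let $x_t(u)=\sum_mS_t(u|m)$. The recursion is $S_t=L_{t-1}^\alpha/Z_t(m)$ and $L_t=S_t/x_t(u)$, with entrywise powers. Thus
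\begin{equation}\label{eq:form}
L_t(m|u)=l(m,u)^{\alpha^t}e^{b_t(u)-a_t(m)},
\end{equation}
where $a_0=0$, $b_0(u)=-\log\sum_ml(m,u)$, and
\[
a_t=\alpha a_{t-1}+\log Z_t,\qquad b_t=\alpha b_{t-1}-\log x_t .
\]
Since $\alpha>1$,
\begin{equation}\label{eq:Zsum}
Z_t(m)\le\sum_uL_{t-1}(m|u),\qquad\text{so}\qquad\sum_m\log Z_t(m)\le\sum_m(Z_t(m)-1)\le0 .
\end{equation}

\begin{Lemma}\label{l:survive}
The limits
\[
a=\lim_t\alpha^{-t}a_t=\sum_{t\ge1}\alpha^{-t}\log Z_t,\qquad b=\lim_t\alpha^{-t}b_t=b_0-\sum_{t\ge1}\alpha^{-t}\log x_t
\]
are finite, and $\rho(m,u):=\log l(m,u)+b(u)-a(m)\le0$. Say that $(m,u)$ \emph{survives} if $\rho(m,u)=0$. Then:
\begin{enumerate}
\item On a surviving pair, $S_t$ and $L_t$ are bounded away from $0$. On any other pair they are $O(e^{-c\alpha^t})$ for some $c>0$.
\item A pair that does not survive for $l$ does not survive for any lexicon sufficiently close to $l$, even one with a larger support.
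\item Every accumulation point of $(S_t,L_t)$ is a fixed point of the recursion, and its support is the set of surviving pairs.
\end{enumerate}
\end{Lemma}

\begin{proof}
By \eqref{eq:mono} and \eqref{eq:Z}, $\prod_mZ_t(m)$ is nondecreasing. Since $Z_t\le K$, it follows that $Z_t(m)\ge K^{1-K}\prod_{m'}Z_1(m')$. Each column of $L_{t-1}$ has an entry at least $1/K$, so $K^{-\alpha-1}\le x_t\le K$. Hence $|\log Z_t(m)|+|\log x_t(u)|\le B$, for a constant $B$ that is valid for all $t$ and all lexica near $l$. So the series converge, and $\rho=\lim\alpha^{-t}\log L_t\le0$. Bounding their tails gives
\[
|\log L_t(m|u)-\alpha^t\rho(m,u)|\le B/\eps\qquad\text{whenever }l(m,u)>0 .
\]
This proves item 1. It also shows that $(m,u)$ fails to survive if and only if $L_t(m|u)<e^{-B/\eps}$ for some $t$. Each $L_t$ is continuous in $l$, which proves item 2. Finally, \eqref{eq:three} with $S=S_{s-1}$, together with \eqref{eq:mono} and Pinsker's inequality, gives $S_s-S_{s-1}\to0$. The update is continuous at accumulation points because the normalizers are bounded below. This and item 1 prove item 3.
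\end{proof}

\subsection{A restoring force}

Relabel the utterances so that $\phi$ is the identity on $\{1,\dots,K\}$, and write $S_{mu}=S(u|m)$. For a nonnegative matrix $A$ with positive diagonal, define the polyhedron
\[
\Q(A)=\{w\in\mathbb R^K:\ A_{mu}\le A_{mm}e^{w_u-w_m}\ \text{for all }m,u\}.
\]
Its points are the dual certificates that the identity has maximal weight in $A$. It is invariant under adding constants to $w$, and under rescaling the rows of $A$. Multiplying each column $u$ by $e^{z_u}$ translates it by $z$, and raising $A$ to the power $\alpha$ dilates it by $\alpha$. Therefore
\begin{equation}\label{eq:Q}
\Q(S_1)=\alpha(\Q(l)+b_0),\qquad\Q(S_{t+1})=\alpha(\Q(S_t)-\log x_t).
\end{equation}
If $S$ is a speaker with column sums $x$ and $w\in\Q(S)$, then averaging the logarithms of the defining inequalities gives
\begin{equation}\label{eq:avg}
\sum_{m,u}S_{mu}\log\frac{S_{mu}}{S_{mm}}\le\sum_{m,u}S_{mu}(w_u-w_m)=\langle w,x-\one\rangle .
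\end{equation}
Let $\Pi$ be the convex hull of all permutations of $(K-1,K-3,\dots,1-K)$. It contains $0$, and each $p\in\Pi$ has $\|p\|_\infty\le K-1$ and $\|p\|\le K^{3/2}$.

\begin{Lemma}\label{l:force}
Let $S$ be a speaker with positive diagonal, column sums $x$, and $\Q(S)\ne\emptyset$. Let $w\in\Q(S)$ and $p\in\Pi$ minimize $\|w-p\|$, and put $v=w-p$. Then
\[
\langle v,x-\one\rangle\ge\|v\|/\sqrt K .
\]
\end{Lemma}

\begin{proof}
Assume $v\ne0$. Since the pair is closest, $w$ minimizes $\langle v,\cdot\rangle$ on $\Q(S)$ and $p$ maximizes it on $\Pi$. Invariance of $\Q(S)$ under constants gives $\sum_uv_u=0$.

Put $A_{mu}=S_{mu}e^{w_m-w_u}/S_{mm}$, so that $0\le A_{mu}\le1$ and $A_{mm}=1$. Then $S_{mu}\propto A_{mu}e^{w_u}$. Let $R$ be the speaker with $R_{mu}\propto A_{mu}e^{p_u}$. Each row of $S$ is the corresponding row of $R$ tilted by $e^{v_u}$, and this tilt does not decrease the mean of $v$. Hence
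\begin{equation}\label{eq:layer}
\langle v,x-\one\rangle\ge\sum_{m,u}R_{mu}(v_u-v_m)
=\int_{\min v}^{\max v}\Big(\sum_{m\notin T_s,\,u\in T_s}R_{mu}-\sum_{m\in T_s,\,u\notin T_s}R_{mu}\Big)\,ds,
\end{equation}
where $T_s=\{u:v_u>s\}$. We claim that the integrand is at least $1/2$.

Fix $T=T_s$ with $\min v<s<\max v$. The point $p$ is a convex combination of vertices of $\Pi$ that maximize $\langle v,\cdot\rangle$. Each such vertex has its $|T|$ largest coordinates in $T$, since otherwise a swap would increase the inner product. The following sum is convex in $p$, so checking it at these vertices gives
\begin{equation}\label{eq:cut}
\sum_{i\in T,\,j\notin T}e^{p_j-p_i}\le\sum_{k,k'\ge0}e^{-2(1+k+k')}=\frac{e^{-2}}{(1-e^{-2})^2}<\frac14 .
\end{equation}
Since $R_{mu}\le e^{p_u-p_m}$, the second sum in the integrand is less than $1/4$.

Next, $\langle v,\one_T\rangle>0$, because $v$ has mean zero and $T$ is a proper upper level set. So $w-\tau\one_T\notin\Q(S)$ for every $\tau>0$. Thus some constraint with $m\notin T$ and $u\in T$ is tight at $w$, that is, $A_{mu}=1$. For this $m$ and $u$, \eqref{eq:cut} gives
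\[
\sum_{j\notin T}R_{mj}\le\sum_{j\notin T}e^{p_j-p_u}<\frac14 .
\]
Row $m$ alone therefore contributes more than $3/4$ to the first sum, which proves the claim.

It follows that $\langle v,x-\one\rangle\ge(\max v-\min v)/2$. This is at least $\|v\|/\sqrt K$, since $v$ has mean zero.
\end{proof}

\subsection{Proof of Proposition~\ref{p:main}}

We first show that a potential stays bounded along the recursion, and then that the identity is the only accumulation point compatible with this bound. Let $N=K^{3/2}\Lambda$, so that
\begin{equation}\label{eq:epsN}
\eps N\le\frac1{16\sqrt K}.
\end{equation}
Define
\[
r_t=\operatorname{dist}(\Q(S_t),\Pi),\qquad W_t=-\sum_m\log S_t(m|m),\qquad Y_t=r_t+3W_t .
\]
Steps 1--3 prove that $Y_t\le10N$ for all $t\ge1$.

\paragraph{Step 1: the initial value.}
Give each edge $m\to u$ with $l(m,u)>0$ the length $\log(l(m,u)/l(m,m))\le\lambda$. Since the identity is best, no cycle has positive length. Let $w_u$ be the greatest length of a path ending at $u$, allowing the empty path. Then $w\in\Q(l)$ and $0\le w_u\le(K-1)\lambda$. By \eqref{eq:Q}, every $\Q(S_t)$ is nonempty.

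Since $-\log K\le b_0\le\lambda$, the coordinates of $w+b_0$ lie in an interval of length at most $K\Lambda$. Centering this vector and using $0\in\Pi$ gives $r_1\le\alpha N/2$. Also $L_0(m|m)\ge\delta/K$, so \eqref{eq:Zsum} and $\log K\le\sqrt K$ give $W_1\le\alpha K(\log K+\lambda)\le\alpha N$. Hence $Y_1\le3.5\alpha N\le10N$.

\paragraph{Step 2: one iteration.}
Fix $t$. Write $r=r_t$ and $x=x_t$, and take $w,p,v$ from Lemma~\ref{l:force} for $S_t$. Put
\[
g_u=x_u-1-\log x_u\ge0,\qquad J=\sum_ug_u=-\sum_u\log x_u,\qquad r'=\|v-\log x\| .
\]
By \eqref{eq:Zsum}, $W_{t+1}\le\alpha(W_t-J)$. By \eqref{eq:Q}, $r_{t+1}\le\|\alpha(w-\log x)-p\|\le\alpha r'+\eps N$. Thus
\begin{equation}\label{eq:Y}
Y_{t+1}\le\alpha\,(Y_t+r'-r-3J)+\eps N .
\end{equation}
To bound $r'$, split $g=g^++g^-$, where $g^+$ is supported on $\{x_u>1\}$ and $g^-$ on $\{x_u\le1\}$. Then $-\log x=z+g^-$ with $z=\one-x+g^+$. We have $z_u=1-x_u$ if $x_u\le1$, and $z_u=-\log x_u$ otherwise. In both cases Taylor's formula gives $z_u^2\le2g_u$. So $\|z\|^2\le2J$, and
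\begin{equation}\label{eq:crude}
r'\le r+\sqrt{2J}+J .
\end{equation}
If $r\ge1$, then Lemma~\ref{l:force} gives
\[
\|v+z\|\le\frac{r^2+\|v+z\|^2}{2r}=r+\frac{\langle v,z\rangle}r+\frac{\|z\|^2}{2r}\le r-\frac1{\sqrt K}+\|g^+\|+J .
\]
Since $\|g^+\|+\|g^-\|\le J$, we obtain
\begin{equation}\label{eq:fine}
r'\le r-K^{-1/2}+2J\qquad\text{if }r\ge1 .
\end{equation}

\paragraph{Step 3: the induction.}
Assume $Y_t\le10N$. Suppose first that $r\ge1$ or $J\ge2$. Then \eqref{eq:fine} or \eqref{eq:crude}, respectively, gives $r'-r-3J\le-K^{-1/2}$. By \eqref{eq:Y} and \eqref{eq:epsN},
\[
Y_{t+1}\le10N+11\eps N-K^{-1/2}\le10N .
\]
Suppose instead that $r<1$ and $J<2$. Then $\|w\|_\infty\le K$. Since $J/K=D[\mathrm{uniform}\,\|\,x/K]$, Pinsker's inequality gives $\|x-\one\|_1\le\sqrt{2KJ}\le2\sqrt K$. The left side of \eqref{eq:avg} is $W_t$ minus the sum of the row entropies of $S_t$. Therefore
\[
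W_t\le K\log K+2K^{3/2}\le3N,
\]
and $Y_t\le9N+1$. By \eqref{eq:crude}, $r'-r-3J\le\sqrt{2J}-2J\le1/4$. Using \eqref{eq:epsN}, $\eps\le1/64$ and $N>2$,
\[
Y_{t+1}\le\alpha(9N+\tfrac54)+\eps N\le9N+2\le10N .
\]

\paragraph{Step 4: the limit.}
Let $S$ be an accumulation point of $(S_t)$, with column sums $x$. Since $W_t$ is bounded, $S$ has positive diagonal. Each $\Q(S_t)$ contains a point of norm at most $r_t+K^{3/2}\le11N$. By compactness, $\Q(S)$ contains some $w$ with $\|w\|\le11N$.

Draw an edge $m\to u$ if $m\ne u$ and $S_{mu}>0$. This graph is acyclic. Indeed, along any cycle of distinct indices of length at least two, the row and column factors in \eqref{eq:form} cancel, as in Sharify et al.\ (2011). So
\[
\prod\frac{S_t(u|m)}{S_t(m|m)}=\Big(\prod\frac{l(m,u)}{l(m,m)}\Big)^{\alpha^t}\longrightarrow0,
\]
because the best bijection is unique. By Lemma~\ref{l:survive}, $S$ is a fixed point, so $S_{mu}=(S_{mu}/x_u)^\alpha/Z(m)$. Hence
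\begin{equation}\label{eq:fixed}
\log\frac{S_{mu}}{S_{mm}}=\frac\alpha\eps(\log x_u-\log x_m)\qquad\text{whenever }S_{mu}>0 .
\end{equation}

Suppose that the graph has an edge. Then some vertex has an incoming edge and no outgoing edge, and its column sum exceeds $1$. Let $u$ maximize $x_u$. As $x_u>1$, there is an edge $m\to u$. By \eqref{eq:fixed}, $S_{mu}\ge S_{mm}$, so $S_{mm}\le1/2$. Let $T$ be the set of vertices reachable from $m$ by a nonempty path. Then $m\notin T$, the rows in $T$ put all their mass in $T$, and row $m$ puts at least $1/2$ there. Hence $\sum_{j\in T}(x_j-1)\ge1/2$. It follows that $\|x-\one\|_1\ge1$, and
\[
\eta:=\|x-\one\|\ge K^{-1/2}.
\]
On the other hand, substituting \eqref{eq:fixed} in \eqref{eq:avg} gives $\sum_j(x_j-1)\log x_j\le11\eps N\eta$. The logarithmic mean is at most the arithmetic mean, so
\[
(x_j-1)\log x_j\ge\frac{2(x_j-1)^2}{1+x_j}\ge\frac{2(x_j-1)^2}{2+\eta}.
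\]
Combining these bounds,
\[
\frac2{2\sqrt K+1}\le\frac{2\eta}{2+\eta}\le11\eps N\le\frac{11}{16\sqrt K},
\]
which is false for $K\ge2$. So $S$ is the identity. By Lemma~\ref{l:survive}, no off-diagonal pair survives, and all off-diagonal entries of $S_t$ and $L_t$ are $O(e^{-c\alpha^t})$. Finally, \eqref{eq:basic} gives $\Ga^\infty=\Ga^*=0$.\qed

\section{Limits of RSA and RD-RSA}

\subsection{RSA}

Call a lexicon \emph{trapped} at $\alpha$ if it admits a bijection but no bijection consists of surviving pairs. By Lemma~\ref{l:survive}, trapped lexica form an open set, and for them no accumulation point of $(S_t)$ is a bijection. By \eqref{eq:basic} and continuity, they satisfy $\Ga^\infty<0=\Ga^*$.

\begin{Proposition}[Sharpness of the threshold]\label{p:sharp}
The following statements hold, where $\kappa$ is an absolute constant.
\begin{enumerate}
\item If $0<\delta<1$, $K\ge3$ and $\eps\ge12/(K-2)^2$, then there is a nonempty open set of trapped lexica with all values in $(\delta,1)$.
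\item If $0<\delta\le1$, $K\ge\kappa$ and $\eps\ge\kappa/(K^2\Lambda)$, then there is a trapped $\delta$-graded lexicon that admits exactly one bijection.
\end{enumerate}
\end{Proposition}

\begin{proof}[Proof of item 1]
Let $l(i,j)=1$ if $i\le j+1$, and $l(i,j)=\delta$ otherwise. By openness it suffices to show that $l$ is trapped. Suppose it is not.

The sum of $\rho$ along a bijection is nonpositive, and equals its log-weight plus a constant. This sum vanishes for some bijection, so it vanishes for every bijection of weight $1$. The cycles $i\to j\to j-1\to\dots\to i$, for $i\le j$, completed by the identity, have weight $1$ and cover all pairs with $l=1$. Thus $b(j)=a(i)$ whenever $i\le j+1$. This forces all values of $a$ and $b$ to be equal. So $\rho=\log l$, and the surviving pairs are exactly those with $i\le j+1$.

Let $(S,L)$ be an accumulation point, and let $x$ be the column sums of $S$. It is a fixed point with this support. By \eqref{eq:form}, every submatrix of $S$ or $L$ lying within the support has rank one. For $1\le k\le K-2$ put
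\[
f_k=\sum_{i\le k+1}\ \sum_{j>k}S_{ij}.
\]
Rows $1,\dots,k+2$ of $S$ are proportional on the columns $j>k$, and row $k+2$ has all its mass there. Hence $L(k+2\,|\,k+1)=1/(1+f_k)$. Columns $k$ and $k+1$ of $L$ are proportional on the rows $i\le k+1$, where they sum to $1$ and $f_k/(1+f_k)$. The fixed-point equation in row $1$ reads $x_j=L(1|j)^\eps/Z(1)$. Therefore
\[
\frac{x_{k+1}}{x_k}=\Big(\frac{f_k}{1+f_k}\Big)^\eps\qquad(1\le k\le K-2).
\]
Also $x_K=x_{K-1}$, since the last two columns of $L$ coincide. So $x$ is nonincreasing with mean $1$, and
\[
k\le x_1+\dots+x_k=k+1-f_k .
\]
This gives $f_k\le1$ and $x_{k+1}\le2^{-\eps}x_k$ for $k\le K-2$.

Let $n=\lfloor(K-1)/2\rfloor$. The mean of $x_1,\dots,x_n$ is at most $(n+1)/n$. The mean of $x_{n+1},\dots,x_{2n}$ is at least that of $x_{n+1},\dots,x_K$, and hence at least $(K-n-1)/(K-n)\ge n/(n+1)$. Since $x_{j+n}\le2^{-n\eps}x_j$ for $j\le n$, we get $2^{n\eps}\le(1+1/n)^2$. So $\eps\le2/(n^2\log2)<12/(K-2)^2$, a contradiction.
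\end{proof}

\begin{proof}[Proof of item 2]
It suffices to construct an example of size at most $K$. Adding a meaning and an utterance that apply only to each other does not affect the rest of the recursion. We use two counting bounds.
\begin{itemize}
\item[(A)] If only $n+1$ utterances apply to a set of $n$ meanings, and $l(m,u)=1$ for all $m$ in the set, then $b(u)\le1/(n\eps)$. Indeed, summing over the set, \eqref{eq:Zsum} gives $\sum\log Z_t\le\sum(Z_t-1)\le1$. So $\sum a(m)\le1/\eps$, while $\rho\le0$ gives $b(u)\le a(m)$.
\item[(B)] If a set of $n$ utterances applies to only $n+1$ meanings, then $\sum(b(u)-b_0(u))\ge-1/\eps$ over the set. Indeed, $\sum\log x_t\le\sum(x_t-1)\le1$.
\end{itemize}

\emph{The case $\lambda\ge1$.} Let $K\ge6$ and $n=\lfloor K/3\rfloor\ge K/4$. Take meanings $m_i,h_i,z_i$ and utterances $u_i,v_i,y_i$, for $1\le i\le n$. The nonzero values are
\[
l(h_i,v_i)=\delta,\qquad l(m_i,u_i)=l(h_1,u_i)=l(z_i,y_i)=l(z_i,v_n)=1,\qquad l(h_{i+1},v_i)=1\ \ (i<n).
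\]
The only admitted bijection consists of the pairs $(m_i,u_i)$, $(h_i,v_i)$ and $(z_i,y_i)$. Suppose they all survive. Then $a(h_i)=b(v_i)-\lambda$. Also $b(u_j)\le a(h_1)$ and $b(v_i)\le a(h_{i+1})$, so $b(u_j)\le b(v_n)-n\lambda$ for all $j$. By (A), $b(v_n)\le1/(n\eps)$. By (B), some $j$ has $b(u_j)\ge-\log2-1/(n\eps)$. Hence
\[
n\lambda/2\le n\lambda-\log2\le2/(n\eps),
\]
and $\eps\le64/(K^2\lambda)\le128/(K^2\Lambda)$. So any $\kappa>128$ works in this case.

\emph{The case $\lambda<1$.} Here $\Lambda<2$. It therefore suffices to find, for each $\eps>0$, a binary example of size $O(\max\{1,\eps^{-1/2}\})$. Take meanings $h,m_1,\dots,m_n,z_1,\dots,z_n$ and utterances $y_0,u_1,\dots,u_n,y_1,\dots,y_n$, where
\begin{itemize}
\item $u_j$ applies to $h,m_1,\dots,m_j$;
\item $y_j$ applies to $z_1,\dots,z_j$, for $j\ge1$;
\item $y_0$ applies to $h,z_1,\dots,z_n$.
\end{itemize}
Assigning $y_1,\dots,y_n,y_0,u_1,\dots,u_n$ in this order shows that exactly one bijection is admitted, and that it contains $(h,y_0)$. Suppose that this pair survives. Then, using (A),
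\begin{equation}\label{eq:hub}
b(u_j)\le a(h)=b(y_0)\le\frac1{n\eps}\qquad\text{for all }j .
\end{equation}
For a binary lexicon, \eqref{eq:form} gives $e^{-b_t(u)}=\sum_ml(m,u)e^{-a_t(m)}$ and $S_t(u|m)\propto l(m,u)e^{\alpha b_{t-1}(u)}$. In particular,
\[
b_t(u_1)\ge\dots\ge b_t(u_n),\qquad b_t(y_n)\ge b_t(y_0).
\]
Thus $x_t(y_n)\ge S_t(y_n|z_n)\ge1/2$. Since also $x_t(u_1)\le2$,
\[
-\log2-\frac{\log2}\eps\le b(u_1)\le b(y_0)\le b(y_n)\le-\log n+\frac{\log2}\eps .
\]
This is a contradiction if $n>2^{1+2/\eps}$. So for any fixed $\eps_0>0$, one value of $n$ handles all $\eps\ge\eps_0$.

For the remaining values, put $q=\lceil23/\sqrt\eps\,\rceil$ and $n=4q$. Choose the absolute constant $\eps_0\le1$ so that $\log((n+1)!)\le1/\eps$ for all $\eps<\eps_0$. For $1\le k\le n$ define
\[
B_k(t)=\alpha^{-t}\sum_{j\le k}b_t(u_j),\qquad f_k(t)=\sum_{i\le k<j}S_t(u_j|m_i).
\]
We have $\sum_{j\le k}x_t(u_j)\le k+1-f_k(t)$. With $-\log x\ge1-x$, this yields
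\[
B_k(t)-B_k(t-1)\ge\alpha^{-t}(f_k(t)-1).
\]
Moreover $B_k(0)=-\log((k+1)!)\ge-1/\eps$, and $\lim_tB_k(t)\le1/\eps$ by \eqref{eq:hub}. Summing the increments gives
\begin{equation}\label{eq:flow}
|B_k(t)|\le\frac2\eps\quad(t\ge0),\qquad\sum_{t\ge1}\alpha^{-t}f_k(t)\le\frac3\eps .
\end{equation}
We show that the first of these bounds contradicts the second. By monotonicity in $j$,
\[
\alpha^{-t}b_t(u_q)\le\frac{B_q(t)}q\le\frac2{q\eps},\qquad
\alpha^{-t}b_t(u_{3q})\ge\frac{B_{4q}(t)-B_{3q}(t)}q\ge-\frac4{q\eps}.
\]
Fix $t\ge1$. Put $\omega_j=e^{\alpha b_{t-1}(u_j)}$, $\Omega_i=\sum_{j\ge i}\omega_j$ and $\sigma_i=\omega_i/\Omega_i$. Since $\sigma_i\le\log(\Omega_i/\Omega_{i+1})$,
\[
\sum_{i=q+1}^{2q}\sigma_i\le\log\frac{\Omega_{q+1}}{\Omega_{2q+1}}\le\log\frac{3q\,\omega_q}{q\,\omega_{3q}}\le\log3+\frac{6\alpha^t}{q\eps}\le\frac{7\alpha^t}{q\eps}.
\]
The last step uses $q\log3\le\log((n+1)!)\le1/\eps$.

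Under $S_t(u_j|m_i)$, the nonnegative integer $j-i$ takes each value with probability at most $\sigma_i$. Its mean is therefore at least $(1/\sigma_i-1)/2$. (Add an independent uniform variable on $[0,1]$. A density on $[0,\infty)$ bounded by $\sigma_i$ has mean at least $1/(2\sigma_i)$.) The sum of these means over all $i$ is $\sum_kf_k(t)$. By the Cauchy--Schwarz inequality,
\[
\sum_{k=1}^nf_k(t)\ge\frac12\sum_{i=q+1}^{2q}\Big(\frac1{\sigma_i}-1\Big)\ge\frac{q^3\eps}{14}\,\alpha^{-t}-\frac q2 .
\]
Multiply by $\alpha^{-t}$ and sum over $t\ge1$. Since $\sum_t\alpha^{-2t}=1/(\eps(\alpha+1))\ge1/(3\eps)$, \eqref{eq:flow} gives
\[
\frac{12q}\eps\ge\frac{q^3}{42}-\frac q{2\eps}.
\]
So $q^2\eps\le525$, whereas $q^2\eps\ge23^2=529$. Hence $(h,y_0)$ does not survive, and the lexicon is trapped.
\end{proof}

\begin{Proposition}[Worst-case loss]\label{p:loss}
Fix $\alpha>1$. Every binary lexicon satisfies $\Ga^*-\Ga^\infty\le\eps\log K$. For all large $K$ there is a binary lexicon such that every lexicon sufficiently close to it satisfies
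\[
\Ga^*-\Ga^\infty\ge\eps\log K-O(\log\log K).
\]
\end{Proposition}

\begin{proof}
The upper bound is \eqref{eq:limit}, since $L_0\ge1/K$ on the support. For the lower bound, let $\theta=1/\log K$ and $n=\lfloor(\theta K^\eps/2)^{1/\alpha}\rfloor$. For large $K$ we have $1\le n\le\theta K$. So we can set aside $h\in[\theta K,2\theta K]$ meanings and divide the others into groups of size $n$. Give each group one private utterance, which applies exactly to that group. Let all remaining utterances be universal, applying to every meaning. This lexicon, and every nearby one, admits a bijection, so $\Ga^*=0$.

By symmetry, every grouped meaning gives the same total probability $s_t$ to the universal utterances. Its listener probability is $1/n$ under its private utterance. Under a universal utterance, it is $1/K$ at $t=0$ and at most $s_t/h$ for $t\ge1$. Hence
\[
s_1\le K(n/K)^\alpha\le\frac\theta2,\qquad s_{t+1}\le K\Big(\frac{ns_t}{\theta K}\Big)^\alpha\le\frac\theta2\Big(\frac{s_t}\theta\Big)^\alpha,
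\]
and $s_t\to0$. So a grouped meaning survives only with its private utterance. By Lemma~\ref{l:survive}, the same holds for all nearby lexica.

For such a lexicon, let $L$ be an accumulation point of $(L_t)$. By \eqref{eq:mono} and \eqref{eq:Z},
\[
K\Ga^\infty=\sum_m\log\sum_uL(m|u)^\alpha .
\]
By concavity of the logarithm, each group contributes at most $-\alpha n\log n$, and the other $h$ meanings contribute at most $h\log(K/h)\le K$. Thus
\[
\Ga^\infty\le-(1-2\theta)\alpha\log n+1=-\eps\log K+O(\log\log K).\qedhere
\]
\end{proof}

\subsection{RD-RSA}

The RD-RSA recursion of ZHL keeps the Bayesian listener and uses
\[
S_t(u|m)\propto S_{t-1}(u)\,e^{\alpha V_{L_{t-1}}(m,u)},\qquad S_t(u)=\sum_mP(m)S_t(u|m).
\]
We start it from the literal listener and a uniform $S_0(u)$. Its objective can be written as $\Fa[S]=I_S(M;U)-\alpha\E_S[V_{L_S}]$.

\begin{Proposition}[RD-RSA]\label{p:rd}
The following statements hold for RD-RSA.
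\begin{enumerate}
\item Let $\alpha>0$ and $\bar\alpha=\max\{\alpha,1\}$. In every game, for all $S\in\Sl$ and $t\ge1$,
\[
\Fa[S_t]-\Fa[S]\le c_t(\bar\alpha)\big(D_0(S)+D[S(u)\|S_0(u)]\big).
\]
\item In the basic setup with the lexicon \eqref{eq:faces}, $\lim_t\Fa[S_t]>\min_{S\in\Sl}\Fa[S]$ for every $\alpha>1$.
\end{enumerate}
\end{Proposition}

\begin{proof}
Let $d_s=\E_S[\log(L_S/L_s)]$ and $k_s=D[S(u)\|S_s(u)]$, and let $Z_s$ now denote the RD-RSA speaker's normalizer. The chain rule and the update give
\[
d_s+k_s=\E_S\Big[\log\frac{S(u|m)}{S_s(u|m)}\Big]=\Fa[S]+\alpha d_{s-1}+k_{s-1}+\sum_mP(m)\log Z_s(m).
\]
Taking $S=S_s$ shows that the last sum is at most $-\Fa[S_s]$. Therefore, for every $S\in\Sl$,
\[
\Fa[S_s]-\Fa[S]\le\bar\alpha(d_{s-1}+k_{s-1})-(d_s+k_s).
\]
Taking $S=S_{s-1}$, for $s\ge2$, shows that $\Fa[S_s]$ is nonincreasing. Item 1 follows by telescoping as in Proposition~\ref{p:global}.

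For item 2, let $s_t$ and $y_t$ be the probabilities of \emph{glasses} given $m_2$ and $m_3$, respectively. For $t\ge1$ the update is $S_{t+1}(u|m)\propto S_t(u|m)L_t(m|u)^\eps$, so
\[
\frac{s_{t+1}}{1-s_{t+1}}=\frac{s_t}{1-s_t}\Big(\frac{s_t(2-s_t)}{(s_t+y_t)(1-s_t)}\Big)^\eps,\qquad
\frac{y_{t+1}}{1-y_{t+1}}=\frac{y_t}{1-y_t}\Big(\frac{y_t}{s_t+y_t}\Big)^\eps .
\]
At $t=1$ the odds of $s_t$ and $y_t$ are $(2/9)^\alpha$ and $(8/9)^\alpha$. Hence $y_t\le y_1<1/2$. The ratio $\xi_t$ of these odds satisfies $\xi_1=4^{-\alpha}$ and
\[
4\xi_{t+1}=4\xi_t\Big(\xi_t\,\frac{2-s_t}{1-y_t}\Big)^\eps\le(4\xi_t)^\alpha .
\]
Since $4\xi_1<1$, we get $\xi_t\to0$, and so $s_t\to0$. In the limit, $m_1$ and $m_2$ share \emph{mustache}, and $I_{S_t}(M;U)\to\log3-\frac23\log2$. Here $\Fa[S]=\alpha\log3-\eps I_S(M;U)$, and the admitted bijection has $I_S(M;U)=\log3$. The limiting gap is therefore $\frac23\eps\log2>0$.
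\end{proof}

\end{document}
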